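# Non-Compliance as Excitation: Minimax Tracking in Model-Free Online Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online feedback optimization (OFO) normally needs either the Jacobian of the plant or a probing signal. We show that random non-compliance of the agents can replace both, and we determine to what extent. The plant is nonlinear, time varying and unknown, and the optimal setpoint moves by at most $\gamma$ per step. For every bounded, nondegenerate affine compliance law, we characterize the minimax mean-square tracking error up to constants that do not depend on the law. One controller attains it without knowing the law. Full compliance is a worst case, with error $\gamma^{2/5}$. The model-based rate $\gamma^{2/3}$ is attainable if and only if the implemented input has bounded Fisher information. Every exponent in between occurs: agents that implement a uniformly random fraction of their setpoints give $\gamma^{4/7}$, with no probing.

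## 1 Introduction

A controller that coordinates a network, such as a distribution grid, can issue setpoints but often cannot enforce them. Lauand and Bernstein [14] model this by a random affine map between the setpoint $u_n\in\mathbb R^d$ and the implemented input $x_n$:

$$x_n=A_{n+1}u_n+b_{n+1},\qquad y_n=h^{(n)}(x_n).\tag{1}$$

Here $(A_n,b_n)=(A(\Phi_n),b(\Phi_n))$ for an i.i.d. sequence $\{\Phi_n\}$. We call the distribution of $(A,b)$ the *compliance law*. With cost $G^{(n)}(x)=g_x^{(n)}(x)+g_y^{(n)}(h^{(n)}(x))$, the task is to track

$$u_n^*=\arg\min_{u\in\mathcal U}F^{(n)}(u),\qquad F^{(n)}(u)=\mathsf E[G^{(n)}(Au+b)].\tag{2}$$

The algorithm of [14] is stochastic gradient descent (SGD). It uses a linear plant with known Jacobian, and it must recover each matrix $A_{n+1}$ from the measurements. Non-compliance enters its analysis only as a source of error.

Yet a non-compliant agent also performs an experiment. It moves the plant to a random nearby input, which the controller measures. This paper asks how much model knowledge these experiments can replace.

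**Contributions:** We drop linearity of the plant, knowledge of its Jacobian, and recovery of $A_{n+1}$. The controller sees only $x_n$ and a noisy value of the cost. If $\|u^*_{n+1}-u^*_n\|\le\gamma$, the minimax steady-state mean-square error (MSE) has the order of

$$\mathcal R(\gamma)=\inf_{0<\lambda\le1}\Big\{\mathcal K(\lambda)+\frac{\gamma^2}{\lambda^2}\Big\},\tag{3}$$

where $\mathcal K$ is a functional of the compliance law, defined in (4) and (5).

- One controller attains (3) for all compliance laws, including singular laws and correlated agents. No controller does better, even with knowledge of the law (Theorem 2.2).
- The rate always lies between $\gamma^{2/3}$ and $\gamma^{2/5}$. It equals $\gamma^{2/3}$ exactly when a Fisher information is finite (Theorem 2.3). In that case, knowing the Jacobian would improve only the constant (Proposition 2.4).
- For independent agents, a decentralized algorithm attains the optimal order with no separate calibration phase (Theorem 2.5). For a fixed optimizer it needs no tuning to the law.
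- If the least regular compliance density behaves like $(1-\phi)^{\beta-1}$ near full compliance, with $0<\beta<2$, the rate is $\gamma^{(2+2\beta)/(5+2\beta)}$. There is a phase transition at $\beta=2$ (Theorem 3.1).

**Relevant Literature:**

*Online feedback optimization.* The methods in [1, 14, 15] use a known sensitivity matrix. With exact measurements and the best step-size, the bound in [14] is $O(\gamma^{1/2})$. The sharper rate $\gamma^{2/3}$ for SGD under drift is in [4]. Model-free schemes such as [3, 18] inject their own perturbations. Using an existing fluctuation in place of a dither is an old engineering idea, as in ripple correlation control [7]. We are not aware of a minimax theory for it.

*Optimization from noisy values.* For smooth strongly convex costs and exactly implemented actions, the optimal error after $N$ queries has order $N^{-1/2}$, and cumulative regret is at least of order $\sqrt N$ [17, 19]. Drifting versions, with lower bounds built from blocks, appear in [2]. Passive stochastic approximation [16] treats inputs that the algorithm does not influence. Compliance information in finite-armed bandits is studied in [5].

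*Estimation of linear functionals.* For a known smooth density, the likelihood ratio method gives unbiased gradients [9]. Our results concern unknown and arbitrary laws, and include the converse. Lemma 2.1 is a form of Donoho's duality between linear estimators and moduli of continuity [6]. The weights in Section 2.3 are minimax linear weights as in Hirshberg and Wager [10], whose efficiency theorem corresponds to the case of finite Fisher information. Our lower bound selects an alternative against the controller's own average play, as is done for the constrained decision-estimation coefficient [8].

**Organization:** Section 2 gives the assumptions and main results. Section 3 evaluates the rate in examples, and Section 4 lists open questions. All proofs are in the Appendix.

## 2 Main Results

### 2.1 Preliminaries

**Notation:** Vector norms are Euclidean, matrix norms are induced, and superscripts $i$ denote coordinates. We write $m(f)=\int f\,dm$ and $\tilde u_n=u_n-u_n^*$. The setpoint $u_n$ is the one actually sent, so any probing counts towards the error.

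All inputs will lie in the cube $\mathcal X=[-b_{\mathcal X},b_{\mathcal X}]^d$, where $b_{\mathcal X}=\sigma_\Delta(1+\max_{\mathcal U}\|u\|)$ and $\sigma_\Delta$ is given in (A2). Let $\mathcal B$ be the set of $f\in C^1(\mathcal X)$ such that $|f|\le1$, $\|\nabla f\|\le 1$, and $\nabla f$ is 1-Lipschitz. Let $\nu_u$ be the law of $Au+b$, and set

$$T_uf=\nabla_u\,\nu_u(f)=\mathsf E[A^\intercal\nabla f(Au+b)].$$

Thus $\nabla F^{(n)}(u)=T_uG^{(n)}$.

**Assumptions:**

**(A1)** The set $\mathcal U$ is convex and compact, and contains a ball with center $u^c$ and radius $r_\circ>0$.

**(A2)** The $\Phi_n$ are i.i.d., and $\Phi_{n+1}$ is independent of the history up to and including $u_n$. For some $\sigma_\Delta\ge1$, we have $\|A\|,\|b\|\le\sigma_\Delta$. The smallest singular value of $\bar A=\mathsf E[A]$ is at least $\underline a\in(0,1]$.

**(A3)** The costs $G^{(n)}$ are deterministic and $\mu$-strongly convex on $\mathcal X$. Moreover, $G^{(n)}/L\in\mathcal B$ and $\|u^*_{n+1}-u_n^*\|\le\gamma$.

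**(A4)** The controller observes $x_n$ and a scalar $z_n$. Given the history and $(u_n,\Phi_{n+1})$, the law of $z_n$ depends only on $(n,x_n)$. It has mean $G^{(n)}(x_n)$ and variance at most $\sigma^2$, where $\sigma>0$.

A *controller* is a causal, possibly randomized, rule for choosing $u_n\in\mathcal U$. A cost sequence satisfying (A3) is *admissible*. Apart from the drift bound, it may change arbitrarily between steps.

Assumption (A4) covers the usual OFO measurements. Suppose that $g_y$ is quadratic, outputs are bounded, and $\hat y_n-y_n$ is independent centered noise with bounded fourth moment. Then $z_n=g_x(x_n)+g_y(\hat y_n)$ satisfies (A4) after a constant is added to the cost.

The symbols $c,C$ denote positive constants that depend only on $d,\mathcal U,\sigma_\Delta,\underline a,\mu,L,\sigma$. In particular, **they do not depend on $\gamma$ or on the compliance law**. We write $\asymp$ for two-sided bounds with such constants. All lower bounds on the MSE assume $L\ge L_0\mu$, where $L_0$ depends only on the data in (A1) and (A2). This ensures that the class of costs is rich enough.

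### 2.2 Tracking without a Plant Model

A *design* consists of a probability measure $\pi$ on $\mathcal U$ and a weight function $w:\mathcal X\to\mathbb R^d$. The controller draws its setpoint from $\pi$, so the input has law $m_\pi=\int\nu_v\,\pi(dv)$. It then uses $z\,w(x)$ to estimate the gradient at a nominal point $u$.

Let $D(u,\pi)=\int\|v-u\|^2\pi(dv)$. For $w\in L^2(m_\pi)$ and $0<\lambda\le1$, define

$$\mathcal C_\lambda(u;\pi,w)=D(u,\pi)+\sup_{f\in\mathcal B}\|T_uf-m_\pi(wf)\|^2+\lambda\,m_\pi(\|w\|^2).\tag{4}$$

The three terms measure probing, squared bias, and variance after averaging $1/\lambda$ samples. Set

$$\mathcal K(u,\lambda)=\inf_{\pi,w}\mathcal C_\lambda(u;\pi,w),\qquad \mathcal K(\lambda)=\sup_{u\in\mathcal U}\mathcal K(u,\lambda).\tag{5}$$

Define $\mathcal K_0\ge\mathcal K$ in the same way with probing forbidden, so that $\pi$ is the point mass at $u$.

The weights can be eliminated by duality. Let

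$$\omega(u,\pi,\lambda)=\sup\{\|T_uf\|:\ f\in\mathcal B,\ m_\pi(f^2)\le\lambda\}.$$

This is the largest change in the gradient caused by a change of cost that is hard to detect from $1/\lambda$ samples.

**Lemma 2.1.** *Under (A1) and (A2), with $D=D(u,\pi)$ and $\omega=\omega(u,\pi,\lambda)$,*

$$D+\tfrac12\omega^2\le\inf_w\mathcal C_\lambda(u;\pi,w)\le D+d\,\omega^2 .$$

*The upper bound is achieved by weights with $w^i\in(\sigma_\Delta/\lambda)\mathcal B$ for each $i$.*

Given a design $(\pi_\theta,w_\theta)$ at each nominal point $\theta$, the algorithm is

$$u_n\sim\pi_{\theta_n},\qquad\theta_{n+1}=\mathsf{Proj}_{\mathcal U}\{\theta_n-\alpha z_nw_{\theta_n}(x_n)\}.\tag{6}$$

The designs and the step-size are learned in an initial calibration, which uses input measurements only.

**Theorem 2.2.** *Suppose that (A1)–(A4) hold and $0<\gamma\le1$.*

*(i) There is a controller, depending only on $\gamma$ and the parameters listed in Section 2.1, such that for every compliance law and every admissible cost sequence,*

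$$\mathsf E\|\tilde u_n\|^2\le C\,\mathcal R(\gamma)\qquad\text{for all }n\ge C\gamma^{-6d-6}.$$

*(ii) Let the measurement noise be $N(0,\sigma^2)$. For every compliance law and every controller, even one that knows the law, some admissible cost sequence gives*

$$\liminf_{N\to\infty}\frac1N\sum_{n<N}\mathsf E\|\tilde u_n\|^2\ge c\,\mathcal R(\gamma).\tag{7}$$

We next identify the extreme rates. Call $\mathsf S_u\in L^2(\nu_u;\mathbb R^d)$ a *score* if $T_uf=\nu_u(\mathsf S_uf)$ for all $f\in\mathcal B$. A score is unique if it exists. Put $J(u)=\nu_u(\|\mathsf S_u\|^2)$ in that case, and $J(u)=\infty$ otherwise. For a regular family of densities, $J(u)$ is the trace of the Fisher information matrix. Let $J=\sup_{u\in\mathcal U}J(u)$.

**Theorem 2.3.** *Suppose that (A1) and (A2) hold.*

*(i) Every compliance law satisfies $c\gamma^{2/3}\le\mathcal R(\gamma)\le C\gamma^{2/5}$. For compliant agents ($A=I$, $b=0$), $\mathcal R(\gamma)\asymp\gamma^{2/5}$.*

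*(ii) Whether $J$ is finite or infinite,*

$$\lim_{\gamma\downarrow0}\gamma^{-2/3}\mathcal R(\gamma)=3(J/2)^{2/3}.$$

*Hence the minimax MSE is $O(\gamma^{2/3})$ if and only if $J<\infty$.*

These statements concern the distance to the optimal setpoint for the given law. Non-compliance may still raise the optimal cost itself.

**Importance of the measurements:** Richer output data does not improve the worst case, whereas measuring the input is essential.

**Proposition 2.4.** *For every compliance law, the following lower bounds hold in the sense of (7).*

*(i) For suitable known quadratic $g_x,g_y$, the bound $c\,\mathcal R(\gamma)$ persists when $z_n$ is replaced by the output $y_n$ observed in $N(0,\sigma^2)$ noise.*

*(ii) For the plant $y_n=x_n+r_n$, with suitable known quadratic costs, unknown disturbances $r_n$, and outputs observed in $N(0,\sigma^2I)$ noise, the MSE is at least $c\gamma^{2/3}$.*

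*(iii) If $x_n$ is not observed and $\sigma\ge2L$, there is a noise law as in (A4) for which the MSE is at least $c\gamma^{2/5}$.*

### 2.3 Independent Agents

The calibration in Theorem 2.2 is long because the agents may be arbitrarily correlated. It is unnecessary in the fractional compliance model of [14] with independent agents.

**(A5)** The set $\mathcal U=\prod_i\mathcal U^i$ is a box in $(0,\infty)^d$. Moreover, $b=0$ and $A=\operatorname{diag}(\Phi)$, where the $\Phi^i\in[0,1]$ are independent.

Under (A5), $\Phi^i_{n+1}=x_n^i/u_n^i$ is observed. Let $\mathcal B_1$ be the class $\mathcal B$ in one variable. Let $\omega_P$ be the modulus $\omega$ for a single agent whose compliance fraction has law $P$. Put

$$\mu_F=\mu\underline a^2,\qquad L_F=L\sigma_\Delta^2,\qquad\Upsilon=1-\mu_F^2/(2L_F^2).$$

The algorithm runs in batches $k=0,1,\dots$ of length $2W_k$. Only the scalar $z_n$ is shared among agents. In a batch with $W=W_k$ and nominal point $\theta$, the local controller of agent $i$ proceeds as follows.

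1. Send $\theta^i$ for $W$ steps, and form the empirical law $\hat P$ of $\Phi^i$. Choose a law $\pi^i$ on $\mathcal U^i$ that minimizes $D(\theta^i,\pi)+\omega_{\hat P}(\theta^i,\pi,1/W)^2$ to within $1/W$.
2. Send $W$ independent draws from $\pi^i$, and record $(\Phi^i_j,x^i_j,z_j)$ for $1\le j\le W$. Let $w\in\mathbb R^W$ minimize the strictly convex function
$$V(w)=\sup_{f\in\mathcal B_1}\Big|\frac1W\sum_j\big[w_jf(x_j^i)-\Phi^i_jf'(\Phi^i_j\theta^i)\big]\Big|^2+\frac1{W^2}\sum_jw_j^2 .$$
3. Set $\hat g^i=W^{-1}\sum_jw_jz_j$, and replace $\theta^i$ by $\mathsf{Proj}_{\mathcal U^i}\{\theta^i-(\mu_F/L_F^2)\hat g^i\}$.

**Theorem 2.5.** *Suppose that (A1)–(A5) hold, with arbitrary unknown laws for the $\Phi^i$.*

*(i) If $W_k\equiv W$, then for all $n$,*

$$\mathsf E\|\tilde u_n\|^2\le C\big[\Upsilon^{n/W}+\mathcal K(1/W)+\gamma^2W^2\big].$$

*(ii) If $\gamma=0$ and $W_k=\lceil\Upsilon^{-k}\rceil$, then $\mathsf E\|\tilde u_n\|^2\le C\mathcal K(1/n)$ for all $n\ge1$. Conversely, under $N(0,\sigma^2)$ noise, for every controller and every $N$ some time-invariant cost gives $\sum_{n<N}\mathsf E\|\tilde u_n\|^2\ge cN\mathcal K(1/N)$.*

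*(iii) If each $\pi^i$ is instead the point mass at $\theta^i$, the upper bounds hold with $\mathcal K_0$ in place of $\mathcal K$.*

The best $W$ in (i) gives steady-state error at most $C\mathcal R(\gamma)$. This choice depends on the law, while the schedule in (ii) does not.

## 3 Examples

### 3.1 Fluctuating Local Loads

Let $b$ be independent of $A$, with a compactly supported density $p\in C^1(\mathbb R^d)$ such that $I_b=\int\|\nabla p\|^2/p<\infty$. Integration by parts gives

$$T_uf=-\mathsf E[A^\intercal\nabla\log p(b)\,f(Au+b)].$$

Conditioning on $Au+b$ produces a score and shows that $J\le\sigma_\Delta^2I_b$. The rate is therefore $\gamma^{2/3}$ for every law of $A$ allowed by (A2), even when $A_{n+1}$ cannot be recovered.

### 3.2 Fractional Compliance

In this subsection, constants may depend on the compliance law.

**Theorem 3.1.** *Suppose that (A1), (A2) and (A5) hold.*

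*(i) Let $\Phi^i$ have density $q_i(\phi)\phi^{a_i-1}(1-\phi)^{\beta_i-1}$, where $a_i,\beta_i>0$ and $q_i\in C^1[0,1]$ is strictly positive. With $\beta=\min_i\beta_i$,*

$$\mathcal K(\lambda)\asymp\mathcal K_0(\lambda)\asymp\begin{cases}\lambda^{\frac{2+2\beta}{4+\beta}},&\beta<2,\\ \lambda\log(e/\lambda),&\beta=2,\\ \lambda,&\beta>2,\end{cases}\qquad \mathcal R(\gamma)\asymp\begin{cases}\gamma^{\frac{2+2\beta}{5+2\beta}},&\beta<2,\\ (\gamma\log(e/\gamma))^{2/3},&\beta=2,\\ \gamma^{2/3},&\beta>2.\end{cases}$$

*(ii) If some $\Phi^i$ has an atom in $(0,1]$, then $\mathcal K(\lambda)\asymp\lambda^{1/2}$ and $\mathcal R(\gamma)\asymp\gamma^{2/5}$.*

In case (i), Theorem 2.5(iii) gives an optimal-order controller that never probes. The three laws on $[0,1]$ simulated in [14] fall into the three different regimes.

| Law of each $\Phi^i$ | Minimax tracking MSE | Cumulative MSE for $\gamma=0$ |
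|---|---|---|
| Full compliance | $\gamma^{2/5}$ | $O(N^{1/2})$ |
| Uniform | $\gamma^{4/7}$ | $O(N^{1/5})$ |
| Beta(4,2) | $(\gamma\log(e/\gamma))^{2/3}$ | $O(\log^2N)$ |
| Beta(2,4) | $\gamma^{2/3}$ | $O(\log N)$ |

The last column follows by summing the bound in Theorem 2.5(ii). Its converse matches the first two rows, and matches the last two up to a factor $\log N$. Positivity of the setpoints in (A5) matters, since a zero setpoint produces no excitation.

## 4 Conclusions

Measured non-compliance can substitute for a plant model, and (3) quantifies how well for every compliance law. Several questions remain open.

- We assume exact input measurements, bounded compliance and a fixed constraint set, none of which is required in [14]. What replaces $\mathcal K$ when $x_n$ is observed in noise?
- We have not optimized the dependence on $d$ or studied the cost of computing the designs. How short can calibration be for correlated agents?
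- With Markovian compliance, a controller can anticipate the excitation. Can this change the exponents?

## A Technical Proofs

We use the following elementary facts throughout.

- For $f\in\mathcal B$, $\|T_uf\|\le\sigma_\Delta$ and $u\mapsto T_uf$ is $\sigma_\Delta^2$-Lipschitz.
- Each $F^{(n)}$ has an $L_F$-Lipschitz gradient. It is $\mu_F$-strongly convex because $\mathsf E[A^\intercal A]\succeq\bar A^\intercal\bar A$.
- The function $\mathcal K(u,\lambda)$ is nondecreasing in $\lambda$, and $\mathcal K(u,\lambda)/\lambda$ is nonincreasing. The same holds for $\mathcal K(\lambda)$ and $\mathcal K_0(\lambda)$.

For $u\in\mathcal U$ and $0<\tau\le1$, the points $v_0=(1-\tau)u+\tau u^c$ and $v_i=v_0+\tau r_\circ e_i$ lie in $\mathcal U$, within $C\tau$ of $u$. By the mean value theorem,

$$\Big|T_u^if-\frac{\nu_{v_i}(f)-\nu_{v_0}(f)}{\tau r_\circ}\Big|\le C\tau,\qquad f\in\mathcal B.\tag{8}$$

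### A.1 Duality and the extreme rates

*Proof of Lemma 2.1.* If $f\in\mathcal B$ and $m_\pi(f^2)\le\lambda$, the Cauchy–Schwarz inequality gives

$$\|T_uf\|\le\|T_uf-m_\pi(wf)\|+\big(\lambda\,m_\pi(\|w\|^2)\big)^{1/2}.$$

This proves the lower bound. The test function $f=\sqrt\lambda\,x^1/b_{\mathcal X}$ also shows that

$$c\sqrt\lambda\le\omega\le\sigma_\Delta.\tag{9}$$

For the upper bound, fix $i$ and set $t=\omega/\lambda$. The set $\mathcal B$ is convex, symmetric and compact in $C^1$. Hence $T^i_uf-\frac t2m_\pi(f^2)$ has a maximizer $f_i\in\mathcal B$. Put $w^i=tf_i$ and $q=m_\pi(f_i^2)/\lambda$. First-order optimality and symmetry give

$$B_i:=\sup_{f\in\mathcal B}|T^i_uf-m_\pi(w^if)|=T^i_uf_i-\omega q .$$

Rescaling $f_i$ shows that $T_u^if_i\le\omega\max\{1,\sqrt q\}$. Since $B_i\ge0$, it follows that $q\le1$ and $B_i\le\omega(1-q)$. Therefore

$$B_i^2+\lambda\,m_\pi((w^i)^2)\le\omega^2[(1-q)^2+q]\le\omega^2 .$$

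Sum over $i$. Finally, $t\le\sigma_\Delta/\lambda$ by (9). ∎

*Proof of Theorem 2.3(i).* We show that

$$c\lambda\le\mathcal K(\lambda)\le C\sqrt\lambda.\tag{10}$$

The first inequality follows from (9). For the second, let $\pi$ be uniform on $v_0,\dots,v_d$, with $\tau=\lambda^{1/4}$. If $m_\pi(f^2)\le\lambda$, then $|\nu_{v_i}(f)|\le\sqrt{(d+1)\lambda}$ for each $i$. By (8), $\omega\le C(\tau+\sqrt\lambda/\tau)$. Also $D\le C\tau^2$, so Lemma 2.1 gives (10).

For compliant agents, take $f=\tau^2\sin((x^1-u^1)/\tau)$. Then $f\in\mathcal B$, $f^2\le\lambda$ everywhere, and $\|T_uf\|=\tau$. Thus $\mathcal K(\lambda)\ge\sqrt\lambda/2$. Substitution in (3) completes the proof. ∎

*Proof of Theorem 2.3(ii).* The argument uses the variational form of Fisher information, as in [12]. Let $M(u)=\sup_\lambda\mathcal K(u,\lambda)/\lambda$. Taking the point mass at $u$ and $w=\mathsf S_u$ shows that $M(u)\le J(u)$.

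Suppose $M(u)<\infty$. For each $\lambda$, choose a design with $\mathcal C_\lambda\le\lambda M(u)+\lambda^2$. As $\lambda\to0$, its probing and bias terms vanish, and $m_\pi(\|w\|^2)\le M(u)+\lambda$. For $f\in\operatorname{span}\mathcal B$, the map $v\mapsto\nu_v(f^2)$ is Lipschitz, so $m_\pi(f^2)\to\nu_u(f^2)$. Applying Cauchy–Schwarz and passing to the limit,

$$\sum_iT_u^if_i\le\sqrt{M(u)}\,\Big(\sum_i\nu_u(f_i^2)\Big)^{1/2},\qquad f_1,\dots,f_d\in\operatorname{span}\mathcal B .$$

The Riesz representation theorem gives a score with $J(u)\le M(u)$.

Exchanging the suprema over $u$ and $\lambda$, we find that $\mathcal K(\lambda)/\lambda$ increases to $J$ as $\lambda\downarrow0$. For any $M\in(0,J)$ there is thus $\lambda_0>0$ with

$$M\min\{\lambda,\lambda_0\}\le\mathcal K(\lambda)\le J\lambda .$$

The claim follows from $\min_{\lambda>0}\{M\lambda+\gamma^2/\lambda^2\}=3(M\gamma/2)^{2/3}$, whose minimizer tends to zero with $\gamma$. ∎

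### A.2 The upper bound

**Lemma A.1.** *Suppose that $\mathcal C_\lambda(\theta;\pi_\theta,w_\theta)\le K$ for all $\theta\in\mathcal U$. Then (6) with $\alpha=\lambda/\mu_F$ satisfies*

$$\mathsf E\|\tilde u_n\|^2\le C\big[(1-\lambda/2)^n+K+\gamma^2/\lambda^2\big].$$

*Proof.* Condition on the history before $u_n$ is drawn. As an estimate of $\nabla F^{(n)}(\theta_n)$, the vector $z_nw_{\theta_n}(x_n)$ has bias at most $L\sqrt K$ and second moment at most $(L^2+\sigma^2)K/\lambda$. Write $e_n=\|\theta_n-u_n^*\|$. By strong convexity and nonexpansiveness of the projection, the conditional mean of $\|\theta_{n+1}-u_n^*\|^2$ is at most

$$(1-2\lambda)e_n^2+2\alpha L\sqrt K\,e_n+\alpha^2(L^2+\sigma^2)K/\lambda\le(1-\lambda)e_n^2+C\lambda K .$$

Young's inequality gives $e_{n+1}^2\le(1+\lambda/2)\|\theta_{n+1}-u_n^*\|^2+3\gamma^2/\lambda$. Hence

$$\mathsf Ee_{n+1}^2\le(1-\lambda/2)\mathsf Ee_n^2+C\lambda K+3\gamma^2/\lambda .$$

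Iterate, and use $\mathsf E\|u_n-\theta_n\|^2\le K$. ∎

*Proof of Theorem 2.2(i).*

**Calibration.** Let $\eta=\gamma^2$. Take an $\eta$-net $\mathcal N\subset\mathcal U$ with at most $C\eta^{-d}$ points. Partition $\mathcal X$ into at most $C\eta^{-d}$ cells of diameter at most $\eta$. Send each point of $\mathcal N$ for $M$ steps. For $v\in\mathcal U$, let $\hat\nu_v$ be the empirical input law at the nearest net point.

For $v\in\mathcal N$, Cauchy–Schwarz gives

$$\mathsf E\Big(\sum_{\text{cells }Q}|\hat\nu_v(Q)-\nu_v(Q)|\Big)^2\le C\eta^{-d}/M .$$

Take $M=\lceil C\eta^{-2d-3}\rceil$, so that calibration lasts at most $C\gamma^{-6d-6}$ steps. By Markov's inequality and a union bound, all these sums are at most $\eta$ with probability at least $1-\eta$. On that event,

$$|\hat\nu_v(g)-\nu_v(g)|\le C\eta\operatorname{Lip}(g)\quad\text{for all }v\in\mathcal U\text{ and all Lipschitz }g.\tag{11}$$

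**Choice of designs.** Let $\lambda\in[\gamma,1]$. Call a design *regular* if each $w^i\in(\sigma_\Delta/\lambda)\mathcal B$. Define $\hat{\mathcal C}_\lambda$ from (4) by replacing $T_u$ with the difference quotient (8) at $\tau=\gamma$, and then replacing $\nu$ with $\hat\nu$ everywhere.

On the event (11), the estimate of $T_uf$ has error at most $C(\gamma+\eta/\gamma)\le C\gamma$. For regular designs and $f\in\mathcal B$, the functions $w^if$ and $\lambda\|w\|^2$ are $C/\lambda$-Lipschitz. Their integrals therefore also have error at most $C\gamma$. Uniformly over $u$ and regular designs,

$$\hat{\mathcal C}_\lambda\le2\mathcal C_\lambda+C\gamma,\qquad\mathcal C_\lambda\le2\hat{\mathcal C}_\lambda+C\gamma.\tag{12}$$

For each $\lambda\in\{1,\frac12,\frac14,\dots\}\cap[\gamma,1]$, fix a countable family of regular designs that is dense for weak convergence of $\pi$ and uniform convergence of $w$. The true cost is continuous in this topology. By Lemma 2.1, its infimum over the family is at most $2d\,\mathcal K(\lambda)$.

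For each $u\in\mathcal N$, select the first design in the family that minimizes $\hat{\mathcal C}_\lambda$ to within $\gamma$. Let $\hat K(\lambda)$ be the largest of the selected values. Choose $\lambda$ in the grid to minimize $\hat K(\lambda)+\gamma^2/\lambda^2$.

Restricting (3) to the grid costs only a constant factor. Indeed, rounding $\lambda\ge\gamma$ upward at most doubles $\mathcal K$. Any $\lambda<\gamma$ gives a value above 1, while $\lambda=1$ gives at most $C$. By (12) and $\mathcal R(\gamma)\ge c\gamma$, the selected $\lambda$ satisfies

$$\hat K(\lambda)+\gamma^2/\lambda^2\le C\mathcal R(\gamma).$$

**Tracking.** Run (6), using at each $\theta$ the design of the nearest net point. Moving the nominal point by at most $\eta$ changes a cost $\mathcal C_\lambda$ to at most $2\mathcal C_\lambda+C\eta^2$. On the event (11), Lemma A.1 therefore applies conditionally on the calibration data, with $K=C(\hat K(\lambda)+\gamma)$.

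After $\gamma^{-2}$ further steps, the transient is at most $Ce^{-1/(2\gamma)}\le C\gamma$. Failure of (11) adds at most $\eta\operatorname{diam}(\mathcal U)^2$ to the MSE. Both terms are at most $C\mathcal R(\gamma)$. ∎

### A.3 The lower bounds

**Lemma A.2.** *Let the noise be $N(0,\sigma^2)$. There is a constant $c_0>0$ with the following property. Fix $u^\circ\in\mathcal U$, an integer $W\ge1$, and $0<\varepsilon\le1$. Suppose that for every $\pi$ with $D(u^\circ,\pi)\le\varepsilon^2$, some $f\in\mathcal B$ satisfies*

$$\|T_{u^\circ}f\|=\varepsilon,\qquad m_\pi(f^2)\le1/W.\tag{13}$$

*Then, for every controller:*

*(a) If $\varepsilon\le c_0\gamma W$, some admissible sequence makes the left side of (7) at least $c\varepsilon^2$.*

*(b) Some time-invariant admissible cost gives $\sum_{n<W}\mathsf E\|\tilde u_n\|^2\ge cW\varepsilon^2$.*

*Proof.*

**The costs.** Define

$$G^\circ(x)=\mu\|x\|^2-q^\intercal x,\qquad q=2\mu(\bar A^\intercal)^{-1}\mathsf E[A^\intercal(Au^\circ+b)].$$

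Then $T_{u^\circ}G^\circ=0$. Also $G^\circ\in(L_0-2)\mu\mathcal B$ for a constant $L_0$ depending only on (A1) and (A2). This defines $L_0$.

Put $\kappa=\min\{\mu,\sigma/4\}$. For $f\in\mathcal B$ and $s\in[0,1]$, the cost $G^\circ+\kappa sf$ is $\mu$-strongly convex and lies in $L\mathcal B$. Denote its expected cost by $F_s$, and the minimizer of $F_s$ over $\mathcal U$ by $u(s)$. Thus $u(0)=u^\circ$.

**Motion of the minimizer.** Suppose $\|T_{u^\circ}f\|=\varepsilon$. Strong convexity and the optimality conditions give

$$\mu_F\|u(s)-u(s')\|\le\kappa|s-s'|\,\|T_{u(s')}f\|.$$

Taking $s'=0$ gives $\|u(s)-u^\circ\|\le C\varepsilon$, and hence $\|T_{u(s)}f\|\le C\varepsilon$. Therefore

$$\|u(s)-u(s')\|\le C\varepsilon|s-s'|.\tag{14}$$

We also need a lower bound that holds on the boundary of $\mathcal U$. Let $g=\nabla F_1(u^\circ)=\kappa T_{u^\circ}f$. Replacing $f$ by $-f$ if necessary, assume $g^\intercal(u^c-u^\circ)\le0$. For $v=u^c-r_\circ g/\|g\|\in\mathcal U$,

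$$0\le\nabla F_1(u(1))^\intercal(v-u(1))\le-r_\circ\|g\|+\big(\|g\|+L_F\operatorname{diam}\mathcal U\big)\|u(1)-u^\circ\|.$$

Hence $\|u(1)-u^\circ\|\ge\Delta:=c_1\varepsilon$, for a constant $c_1\le1$ that does not depend on $f$.

**The sequence.** We construct the costs inductively in blocks of length $3W$. Suppose the earlier blocks are fixed. Let $\mathsf P_0$ be the law of the history through the current block when the cost is $G^\circ$ on that block. Let $\pi$ be the average, over the block, of the laws of $u_n$ under $\mathsf P_0$.

If $D(u^\circ,\pi)\ge\Delta^2/48$, keep $G^\circ$. The average MSE on the block is then at least $\Delta^2/48$.

Otherwise take $f$ from (13), with its sign chosen as above. At step $j=0,\dots,3W-1$ of the block, use the cost

$$G^\circ+\kappa s_jf,\qquad s_j=\min\{1,\ j/W,\ 3-j/W\}.$$

Every block starts at $G^\circ$. By (14), the drift is at most $\gamma$, including between blocks, if $c_0$ is small enough.

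Let $\mathsf P_1$ be the resulting law of the history. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\le\frac{\kappa^2}{2\sigma^2}\,3W\,m_\pi(f^2)\le\frac18.\tag{15}$$

Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [13] bounds the total variation distance by $1/4$.

Consider $W$ steps with $s_j=1$. By Markov's inequality, the probabilities $\mathsf P_0(\|u_n-u^\circ\|>\Delta/2)$ over these steps sum to at most $12WD/\Delta^2\le W/4$. Under $\mathsf P_1$ they sum to at most $W/2$. Whenever $\|u_n-u^\circ\|\le\Delta/2$ at such a step, $\|\tilde u_n\|\ge\Delta/2$. The average MSE on the block is therefore at least $\Delta^2/24$.

The construction is deterministic, and later blocks do not affect earlier errors. This proves (a). For (b), use the same argument with a single block of length $W$ and $s_j\equiv1$. ∎

*Proof of Theorem 2.2(ii) and of the converse in Theorem 2.5(ii).* Given $W$, choose $u^\circ$ with $\mathcal K(u^\circ,1/W)\ge\mathcal K(1/W)/2$. Set $\varepsilon^2=c_2\mathcal K(1/W)$, where $c_2\le\min\{c_0^2,1/(8d)\}$ is small enough that $\varepsilon\le1$.

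If $D(u^\circ,\pi)\le\varepsilon^2$, Lemma 2.1 gives $d\,\omega^2\ge\frac38\mathcal K(1/W)$. Thus $\omega>\varepsilon$, and (13) holds after rescaling. Lemma A.2(b) with $W=N$ proves the converse in Theorem 2.5(ii).

For tracking, let $W$ be the least positive integer with $\gamma^2W^2\ge\mathcal K(1/W)$. Lemma A.2(a) gives the lower bound $c\,\mathcal K(1/W)$. If $W\ge2$, then

$$\gamma^2W^2\le4\gamma^2(W-1)^2<4\mathcal K(1/(W-1))\le8\mathcal K(1/W),$$

so $\mathcal R(\gamma)\le9\mathcal K(1/W)$. If $W=1$, then $\mathcal R(\gamma)\le\mathcal K(1)+1\le C\mathcal K(1)$ by (10). ∎

*Proof of Proposition 2.4.* In Lemma A.2, the observation model and the second condition in (13) are used only to obtain $\mathrm{KL}\le1/8$. It suffices to verify this bound in each case.

(i) Take $g_x=G^\circ-2\kappa$, $g_y(y)=y^2/\kappa$, and $h=\kappa\sqrt{2+sf}$. The cost is $G^\circ+\kappa sf$, and $|h-\kappa\sqrt2|\le\kappa|f|$. Hence (15) still holds.

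(ii) Take $f=tx^1$ with $t=\varepsilon/\|\bar A^\intercal e_1\|$. This lies in $\mathcal B$ for small $\varepsilon$. Let $g_y(y)=\frac\mu2\|y\|^2$, $g_x=G^\circ-g_y$, and $r=(\kappa st/\mu)e_1$. The cost is $G^\circ+\kappa sf$ plus a constant no larger than $\mu$, and $\mathrm{KL}\le CW\varepsilon^2$. Choose $W=\lceil\gamma^{-2/3}\rceil$ and $\varepsilon=c\gamma^{1/3}$.

(iii) Let $z_n\in\{-2L,2L\}$ have mean $G^{(n)}(x_n)$. Given $u_n=v$, each value has probability in $[\frac14,\frac34]$, and the mean is $F^{(n)}(v)$. Take $f=t(x^1-\nu_{u^\circ}(x^1))$, with $t$ as in (ii). Then $|\nu_v(f)|\le C\varepsilon\|v-u^\circ\|$. The observed history therefore has $\mathrm{KL}\le CW\varepsilon^2D\le CW\varepsilon^4$. Choose $W=\lceil\gamma^{-4/5}\rceil$ and $\varepsilon=c\gamma^{1/5}$. ∎

### A.4 Independent agents

The next lemma shows that $W$ samples determine a scalar law well enough to design an experiment of length $W$, with no regularity assumption.

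**Lemma A.3.** *Let $\hat P$ be the empirical law of $W$ independent samples from a law $P$ on $[0,1]$. There is a random variable $Z\ge0$, with $\mathsf EZ^2$ bounded by an absolute constant, such that every 1-Lipschitz $g$ with $|g|\le1$ satisfies*

$$|P(g)-\hat P(g)|^2\le\frac ZW,\qquad P(g^2)\le8\hat P(g^2)+\frac ZW,\qquad\hat P(g^2)\le8P(g^2)+\frac ZW .$$

*Proof.* We have $|P(g)-\hat P(g)|\le\int_0^1|P[0,t]-\hat P[0,t]|\,dt$. The right side has fourth moment $O(W^{-2})$, which gives the first bound.

For $0<t\le\frac12$, partition $[0,1]$ into at most $2/t$ intervals of length at most $t$. For an interval with masses $p$ and $\hat p$, put $X=(p-2\hat p)_++(\hat p-2p)_+$. Then $X\le|\hat p-p|$, and $X\le(\hat p-p)^2/p$ when $p>0$.

If $Wp<1$, the first inequality gives $\mathsf EX^2\le W^{-2}$. If $Wp\ge1$, the second gives $\mathsf EX^2\le4W^{-2}$, since $\mathsf E(\hat p-p)^4\le3p^2/W^2+p/W^3$. The sum $H_t$ of these variables over the partition thus has $L^2$ norm at most $4/(tW)$.

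Any interval that meets $\{|g|>2t\}$ is contained in $\{|g|>t\}$. Hence

$$P(|g|>2t)\le2\hat P(|g|>t)+H_t .$$

Multiplying by $8t$ and integrating,

$$P(g^2)\le8\hat P(g^2)+8\int_0^{1/2}tH_t\,dt .$$

The last term does not depend on $g$ and has $L^2$ norm at most $16/W$. The argument is symmetric in $P$ and $\hat P$. ∎

**Lemma A.4.** *Consider one batch, conditionally on its nominal point $\theta$. Let $\bar F$ be the average of the $F^{(n)}$ over its second half. Then*

$$\mathsf E\sum_iD(\theta^i,\pi^i)+\mathsf E\|\hat g-\nabla\bar F(\theta)\|^2\le C\mathcal K(1/W).$$

*Without probing, the same holds with $\mathcal K_0$.*

*Proof.* Set $\lambda=1/W$. Fix an agent $i$, whose compliance fraction has law $P$.

**The probing law.** For $f\in\mathcal B_1$, the functions $\phi\mapsto f(\phi v)$ and $\phi\mapsto\phi f'(\phi\theta^i)$ are bounded and Lipschitz, uniformly in $v\in\mathcal U^i$. Apply Lemma A.3 to them, integrate over $v$, and rescale $f$ by $[C(1+Z)]^{-1/2}$. Simultaneously for all $\pi$, this gives

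$$\omega_P^2\le C(1+Z)(\omega_{\hat P}^2+\lambda),\qquad\omega_{\hat P}^2\le C(1+Z)(\omega_P^2+\lambda).$$

Restricting test functions to coordinate $i$ and taking marginals in Lemma 2.1 shows that $\inf_\pi\{D(\theta^i,\pi)+\omega_P^2\}\le2\mathcal K(\lambda)$. Write $D_i=D(\theta^i,\pi^i)$ and $\omega_i=\omega_P(\theta^i,\pi^i,\lambda)$. The choice of $\pi^i$ and (10) now give

$$\mathsf E[D_i+\omega_i^2]\le C\,\mathsf E(1+Z)^2\,[\mathcal K(\lambda)+\lambda]\le C\mathcal K(\lambda).\tag{16}$$

Without probing, $D_i=0$ and $\omega_i^2\le2\mathcal K_0(\lambda)$.

From now on, condition on the first half of the batch. Write $(\Phi_j,x_j)$ for the samples of agent $i$ in the second half. They are i.i.d. and independent of the samples of the other agents.

**The weights.** Lemma 2.1 in dimension one provides a function $\bar w$ such that, with $\ell_j(f)=\bar w(x_j)f(x_j)-\Phi_jf'(\Phi_j\theta^i)$,

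$$\sup_{f\in\mathcal B_1}|\mathsf E\ell_1(f)|^2+\lambda\,\mathsf E\bar w(x_1)^2\le\omega_i^2 .$$

Let $Y(f)=W^{-1}\sum_j\ell_j(f)-\mathsf E\ell_1(f)$. For $0\le s\le b_{\mathcal X}$,

$$f(s)=f(0)+f'(0)s+\int_0^{b_{\mathcal X}}f''(t)(s-t)_+\,dt .$$

Interpreting the derivative of $(s-t)_+$ as $\mathbf 1\{s>t\}$, we obtain

$$\sup_{f\in\mathcal B_1}|Y(f)|\le|Y(1)|+|Y(s)|+\int_0^{b_{\mathcal X}}|Y((s-t)_+)|\,dt .$$

Each $Y$ on the right is a centered i.i.d. average with variance at most $C\lambda(1+\mathsf E\bar w(x_1)^2)$. Comparing the minimizer $w$ with the weights $\bar w(x_j)$ gives

$$\mathsf EV(w)\le C(\omega_i^2+\lambda).\tag{17}$$

**The estimation error.** Let $f_j(s)$ be the cost at step $j$, with coordinate $i$ set to $s$ and the other inputs averaged out. Then $f_j/L\in\mathcal B_1$. Put $\bar f=W^{-1}\sum_jf_j$. The error $\hat g^i-\partial_i\bar F(\theta)$ is the sum of the following five terms.

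1. The term $W^{-1}\sum_jw_j(z_j-f_j(x_j))$. Given the samples of agent $i$, its summands are independent and centered. Its second moment is at most $(L^2+\sigma^2)\mathsf EV(w)$.

2. The term $W^{-1}\sum_ja_{jj}$, where $a_{jl}=w_j(f_l-\bar f)(x_j)$. It vanishes if $W=1$. Otherwise we use the variance calculation for permutation statistics [11]. The pairs $(w_j,x_j)$ are exchangeable, because $V$ treats the samples symmetrically and has a unique minimizer. Since $\sum_la_{jl}=0$,
$$\mathsf E\Big(\sum_ja_{jj}\Big)^2=\sum_l\mathsf Ea_{1l}^2-\sum_l\mathsf E[a_{1l}a_{2l}]\le2\sum_l\mathsf Ea_{1l}^2\le2L^2W\,\mathsf Ew_1^2 .$$
The second moment of this term is therefore at most $2L^2\mathsf EV(w)$.

3. The term $W^{-1}\sum_j[w_j\bar f(x_j)-\Phi_j\bar f'(\Phi_j\theta^i)]$. Its square is at most $L^2V(w)$.

4. The term $W^{-1}\sum_j\Phi_j\bar f'(\Phi_j\theta^i)-\mathsf E[\Phi_1\bar f'(\Phi_1\theta^i)]$. Its second moment is at most $L^2\lambda$.

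5. The term $\mathsf E[\Phi_1\bar f'(\Phi_1\theta^i)]-\partial_i\bar F(\theta)$. The expectation equals $\mathsf E\,\partial_i\bar F(\theta^i,v^{-i})$, where the other setpoints are drawn from their probing laws. Its square is at most $L_F^2\sum_lD_l$.

Combine these bounds with (17), (16) and (10), and sum over $i$. ∎

*Proof of the upper bounds in Theorem 2.5.* Let $\bar u$ minimize $\bar F$ over $\mathcal U$. We first show that, for every $n$ in the batch,

$$\|\bar u-u_n^*\|\le C\gamma W.\tag{18}$$

This is immediate if $2\gamma W$ is at least the shortest side of the box. Otherwise, in each coordinate, the minimizers in the batch touch at most one endpoint. Define $\check u^i$ to be that endpoint if there is one, and the $i$th coordinate of the first minimizer if there is none.

Then $\|\check u-u_n^*\|\le2\sqrt d\,\gamma W$. Moreover, the normal cone of $\mathcal U$ at $\check u$ contains every $-\nabla F^{(n)}(u_n^*)$. Let $\bar g$ be the average of $\nabla F^{(n)}(u_n^*)$ over the second half of the batch. Then $\bar g^\intercal(\check u-\bar u)\le0$, so

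$$\mu_F\|\check u-\bar u\|^2\le(\nabla\bar F(\check u)-\bar g)^\intercal(\check u-\bar u)\le C\gamma W\|\check u-\bar u\|.$$

This proves (18).

The exact projected gradient step for $\bar F$ contracts distances to $\bar u$ by the factor $(1-\mu_F^2/L_F^2)^{1/2}\le\Upsilon$. Let $e_k$ be the root-mean-square distance between the nominal point and the optimizer at the start of batch $k$. By (18) and Lemma A.4,

$$e_{k+1}\le\Upsilon e_k+C\big[\sqrt{\mathcal K(1/W_k)}+\gamma W_k\big].$$

For $n$ in batch $k$, we also have

$$\mathsf E\|\tilde u_n\|^2\le C\big[e_k^2+\mathcal K(1/W_k)+\gamma^2W_k^2\big].$$

Iterating with $W_k\equiv W$ proves (i).

For (ii), note that $\mathcal K(1/W_j)\le2\Upsilon^{-(k-j)}\mathcal K(1/W_k)$ for $j\le k$. Also $\Upsilon^{2k}\le2/W_k\le C\mathcal K(1/W_k)$. Summing a geometric series with ratio $\sqrt\Upsilon$ gives $e_k^2\le C\mathcal K(1/W_k)$. Every $n$ in batch $k$ satisfies $n\le CW_k$, so $\mathcal K(1/W_k)\le C\mathcal K(1/n)$.

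Part (iii) follows in the same way from the last sentence of Lemma A.4. ∎

### A.5 The explicit rates

Constants in this subsection may depend on the compliance law.

*Proof of Theorem 3.1(i).* For $0<\tau\le\frac14$, set

$$\Lambda=\int_\tau^1y^{\beta-3}\,dy,\qquad\lambda=\tau^6\Lambda .$$

Then $c\max\{1,\tau^{\beta-2}\}\le\Lambda\le\tau^{-2}$. We show that

$$\mathcal K(\lambda)\asymp\mathcal K_0(\lambda)\asymp\tau^6\Lambda^2.\tag{19}$$

Every sufficiently small $\lambda$ has this form. In the three regimes, $\Lambda$ has order $\tau^{\beta-2}$, $\log(1/\tau)$ and $1$, respectively. Thus (19) and (3) give the theorem.

**Upper bound.** Fix $u$, an agent $i$ with density $p$, and $f\in\mathcal B$ with $\nu_u(f^2)\le\lambda$. Let $\bar f(\phi)$ be the mean of $f$ when $x^i=\phi u^i$ and the other inputs are averaged out. Put $\rho(\phi)=\phi p(\phi)$. By independence and Jensen's inequality,

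$$u^i\,T^i_uf=\int_0^1\rho\bar f',\qquad\int_0^1\bar f^2p\le\lambda,\qquad\operatorname{Lip}(\bar f')\le C .$$

Define a continuous function $\rho_\tau$ as follows. It equals $\rho$ on $[0,1-\tau]$ and vanishes on $[1-\tau/2,1]$. In between, it is piecewise linear with one knot at $1-3\tau/4$. The value at the knot is chosen so that $\int\rho_\tau=\int\rho$.

On the middle interval, $|\rho_\tau|\le C\tau^{\beta_i-1}$, $|\rho'_\tau|\le C\tau^{\beta_i-2}$, and $p\ge c\tau^{\beta_i-1}$. On $(0,1-\tau)$, differentiation gives $|\rho'|\le Cp/(1-\phi)$. Since $\beta_i\ge\beta$, it follows that

$$\int_0^1(\rho_\tau')^2/p\le C\Lambda .$$

The difference $\rho-\rho_\tau$ has integral zero, support in $[1-\tau,1]$, and $L^1$ norm at most $C\tau^\beta$. Also $\rho_\tau(0)=\rho_\tau(1)=0$. Integration by parts and Cauchy–Schwarz give

$$\Big|\int\rho\bar f'\Big|\le\Big|\int(\rho-\rho_\tau)(\bar f'-\bar f'(1))\Big|+\Big|\int\rho_\tau'\bar f\Big|\le C\big(\tau^{1+\beta}+\sqrt{\lambda\Lambda}\big)\le C\tau^3\Lambda .$$

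By Lemma 2.1, $\mathcal K_0(\lambda)\le C\tau^6\Lambda^2$.

**Lower bound.** Fix $u$ and an agent $i$ with $\beta_i=\beta$. By Lemma 2.1, it suffices to prove $\omega\ge c\tau^3\Lambda$ for every $\pi$ with $D(u,\pi)\le\tau^6\Lambda^2$. Let

$$g(y)=\frac{\tau^3}{\sqrt{y^2+\tau^2}},\qquad f(x)=c\,g(1-x^i/u^i).$$

Since $|g|\le\tau^2$, $|g'|\le\tau$ and $|g''|\le1$, we have $f\in\mathcal B$ for small $c$. As $g'\le0$ on $[0,1]$,

$$T_u^if\ge c\,\tau^3\int_\tau^{1/2}y^{\beta-3}\,dy\ge c\,\tau^3\Lambda .$$

Direct integration also gives $\mathsf E\,g(1-\Phi^i)^2\le C\tau^6(\tau^{\beta-2}+\Lambda)\le C\lambda$.

Now draw $v\sim\pi$. If $|v^i/u^i-1|\le\tau$, then $g(1-\Phi^iv^i/u^i)\le2g(1-\Phi^i)$, because $\sqrt{y^2+\tau^2}$ is 1-Lipschitz and at least $\tau$. The complementary event has probability at most $CD/\tau^2$, and $g^2\le\tau^4$ everywhere. Hence

$$m_\pi(f^2)\le C(\lambda+\tau^2D)\le C\lambda(1+\tau^2\Lambda)\le C\lambda .$$

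Rescaling $f$ by a constant gives $\omega\ge c\tau^3\Lambda$. This proves (19). ∎

*Proof of Theorem 3.1(ii).* Let $\phi_0>0$ be an atom of $\Phi^i$. Choose a smooth compactly supported $\psi$ with $|\psi|,|\psi'|,|\psi''|\le1$ and $\psi'(0)\ne0$. With $\tau=\lambda^{1/4}$, set

$$f(x)=\tau^2\psi\big((x^i-\phi_0u^i)/\tau\big).$$

Then $f\in\mathcal B$ and $f^2\le\lambda$ everywhere. By dominated convergence,

$$\tau^{-1}T_u^if\longrightarrow\phi_0\,\psi'(0)\,\mathsf P(\Phi^i=\phi_0)\ne0\qquad\text{as }\tau\downarrow0 .$$

Thus $\omega\ge c\lambda^{1/4}$ for every $\pi$ and all small $\lambda$. Lemma 2.1 and (10) complete the proof. ∎
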